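\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ii}{I_{\rm ind}}
\newcommand{\Ic}{I_{\rm coh}}
\newcommand{\head}[1]{\medskip\noindent\textit{#1}:}

\begin{document}
\title{Rate Limits of Long-Message Relaying}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kramer and Hou argued that long-message encoding, in which the source uses one random code book for the whole transmission, forfeits distributed multi-input, multi-output (MIMO) gains. This loss is quantified for relays that know the code book and may use any causal strategy. Consider one relay with independent receiver noises and no self-interference, and a source with identically distributed code symbols. The channel has finite alphabets, or is Gaussian with a per-block relay power constraint. The best rate is found exactly when the source-relay link supports the largest rate that independent inputs can deliver to the sink: it is optimal to quantize until the message can be decoded, and then to transmit coherently. A necessary and sufficient condition for a MIMO gain follows for all link strengths. For discrete networks with $K$ relays and time-varying symbol distributions, long messages retain a fraction $1/(K+1)$ of the decode-forward rate, and no larger fraction can be guaranteed.
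\end{abstract}

%=============================================================
\section{Introduction}
A relay near a source can decode and then transmit coherently with that source. This decode-forward (DF) strategy gives a distributed MIMO gain that compress-forward (CF) does not~\cite{CEG,KGG}. Noisy network coding~\cite{ADT,LKEC} is a quantize-forward (QF) version of CF in which one long message is encoded afresh in every block. Kramer and Hou~\cite{KH} showed that short messages give the same QF rates (see also~\cite{HK}). They further argued that long messages stand in the way of MIMO gains, since a relay usually cannot decode them from one block.

That argument concerns particular relay strategies. A relay could listen for many blocks before decoding, as in dynamic DF~\cite{AES,MOT,KS}. In the meantime it could process its outputs in a way that is tailored to the source's code book. We ask what the best of all relay strategies achieves.

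For one relay, Theorem~1 gives a single-letter answer. It applies to the finite-alphabet and Gaussian channels of Section~\ref{sec:terms}, and it is exact when the source-relay link is strong enough. This range contains every case in which DF has a MIMO gain. For Gaussian channels in this range with positive gains, every long-message scheme is strictly worse than short-message DF, which proves the assertion of~\cite{KH}. For $K$ relays, Theorem~2 shows that the worst-case loss with respect to DF is a factor of exactly $K+1$.

The closest converses that we know are of two kinds. Those for oblivious relays~\cite{SSSK,SES,AZCS} hide the code book from the relay and give it a separate link to the sink. Neither restriction is made here. The bound of El Gamal, Gohari, and Nair~\cite{EGN} holds for all codes and resembles the CF rate, but its auxiliary variable need not satisfy the Markov condition of a quantizer. Our main step shows that a long-message code forces this condition during an initial part of the transmission, simultaneously for all relay functions. The achievability proofs combine known methods.

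%=============================================================
\section{Terminology}\label{sec:terms}
Logarithms are to base 2, and $x_i^j=x_i,\ldots,x_j$. There are $N$ channel uses, and the message $W$ is uniform on $M=\lceil 2^{NR}\rceil$ values.
\begin{itemize}
\item \textit{Long-message encoding} means that all symbols of all codewords $x_1^N(w)$ are drawn independently, as in~\cite{LKEC}. They have a common distribution $P_{X_1}$, except in Section~\ref{sec:multi}.
\item The relay sends $X_{2t}=f_t(Y_2^{t-1})$. The functions $f_t$ and the decoder are arbitrary, and are chosen \textit{after} the code book is drawn. Any randomness they use can be fixed to its best value.
\item A rate is \textit{achievable} if, for almost every sequence of code books, one can make the average error probability $P_e$ tend to zero. The supremum of such rates is $R_L$.
\end{itemize}

The single-relay channel is memoryless and factors as
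\begin{align}
p(y_2,y_3|x_1,x_2)=p(y_2|x_1)\,p(y_3|x_1,x_2). \label{eq:ch}
\end{align}
For finite alphabets and a fixed $P_{X_1}$, define
\begin{align}
I_{12}&=I(X_1;Y_2) \nonumber\\
\Ii&=\max_{P_{X_2}} I(X_1X_2;Y_3) \nonumber\\
\Ic&=\max_{P_{X_2|X_1}} I(X_1X_2;Y_3) \nonumber\\
R_{CF}&=\sup\min\big[I(X_1;\hat Y_2Y_3|X_2), \nonumber\\
&\qquad I(X_1X_2;Y_3)-I(\hat Y_2;Y_2|X_1X_2)\big]. \label{eq:cf}
\end{align}
The inputs are independent in $\Ii$ and $R_{CF}$. The supremum is over $P_{X_2}$ and $P_{\hat Y_2|X_2Y_2}$, and a finite $\hat Y_2$ suffices by the support lemma. Under \eqref{eq:ch}, the rate \eqref{eq:cf} is the QF rate of~\cite{LKEC,KH}.

The Gaussian channel is
\begin{align*}
Y_2=\sqrt{S_{12}}X_1+Z_2,\quad Y_3=\sqrt{S_{13}}X_1+X_2+Z_3
\end{align*}
where the noises are independent and standard normal, and $P_{X_1}$ is standard normal. The designer divides time into blocks of any length $n=o(N)$, and the relay's energy in each block must not exceed $nS_{23}$. With $C(x)=\frac12\log(1+x)$ we put
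\begin{align}
I_{12}&=C(S_{12}),\qquad \Ii=C(S_{13}+S_{23}) \nonumber\\
\Ic&=C\big((\sqrt{S_{13}}+\sqrt{S_{23}})^2\big) \nonumber\\
R_{CF}&=C\Big(S_{13}+\frac{S_{12}S_{23}}{1+S_{12}+S_{13}+S_{23}}\Big). \label{eq:cfg}
\end{align}

In both cases $R_{CF}\le\Ii\le\Ic$. We exclude the useless channels with $\Ii=0$. A scheme has a \textit{MIMO gain} if its rate exceeds $\Ii$.

%=============================================================
\section{Quantize First, Decode Later}
For $J\ge R_{CF}$ define
\begin{align*}
\alpha(J)=\frac{\Ic}{J+\Ic-R_{CF}},\qquad \Phi(J)=\alpha(J)\,J.
\end{align*}
Then $0<\alpha(J)\le1$, and
\begin{align}
\Phi(J)=\alpha(J)R_{CF}+(1-\alpha(J))\Ic. \label{eq:bal}
\end{align}

\head{Theorem 1} For the channels of Section~\ref{sec:terms},
\begin{align}
\Phi(\max[I_{12},R_{CF}])\le R_L\le\Phi(\max[I_{12},\Ii]). \label{eq:main}
\end{align}
In particular, if $I_{12}\ge\Ii$ then
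\begin{align}
R_L=\frac{I_{12}\,\Ic}{I_{12}+\Ic-R_{CF}}. \label{eq:exact}
\end{align}

This section proves the lower bound. Put $J=\max[I_{12},R_{CF}]$ and $\alpha=\alpha(J)$, and fix $\epsilon>0$.

\head{Code Construction} For large $n$ there is a relay function $f$ for $n$ channel uses such that
\begin{align*}
I(X_1^n;Y_3^n)\ge n(R_{CF}-\epsilon)
\end{align*}
when $X_1^n$ is i.i.d. To see this, take the QF code of~\cite{LKEC} with total length $n$. Its relay and source code books are independent. Fix the former so that the error probability averaged over the latter is small, and apply Fano's inequality and data processing.

There is also a $P_{X_2^n|X_1^n}$ with $I(X_1^nX_2^n;Y_3^n)\ge n(\Ic-\epsilon)$. It is a product distribution for finite alphabets, and a scaling of $X_1^n$ for the Gaussian channel. In both Gaussian constructions the relay backs off its power slightly and falls silent rather than exceed its budget. The latter event has vanishing probability, so Fano's inequality still gives the two bounds.

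Fix $n$ and let $B=\lfloor N/n\rfloor$. For each $w$ and each block $b>\alpha B$, draw $x_{2b}^n(w)$ from $P_{X_2^n|X_1^n}(\cdot|x_{1b}^n(w))$.

\head{Source} The source sends $x_1^N(w)$.

\head{Relay} The relay applies $f$ separately in each block $b\le\alpha B$ and stores its outputs. If $\alpha<1$, it then forms an estimate $\hat w$ and sends $x_{2b}^n(\hat w)$ in the remaining blocks.

\head{Sink Terminal} The sink decodes by maximum likelihood, assuming that $\hat w=w$.

\head{Analysis} If $\alpha<1$ then $J=I_{12}$, and the relay decodes reliably for $R<\alpha I_{12}=\Phi(J)$. When the relay is given the correct message, the sink sees independent random codewords through two memoryless block channels. By \eqref{eq:bal} it decodes reliably for $R<\Phi(J)-\epsilon$. Both error probabilities decay exponentially in $N$ on average over the code books. The Borel--Cantelli lemma completes the proof.

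%=============================================================
\section{Converse}
Now put $J=\max[I_{12},\Ii]$, $\alpha=\alpha(J)$, and $T=\lfloor\alpha N\rfloor$. Suppose that $R>\alpha J$. The main task is to show that, for almost every sequence of code books and all relay functions,
\begin{align}
\limsup_{N\to\infty}\frac1T I(W;Y_3^T)\le R_{CF}. \label{eq:goal}
\end{align}

For the Gaussian channel, first round each relay input toward zero to a multiple of $1/N$. This preserves the power constraint, leaves $Y_2^N$ unchanged, and changes $P_e$ by $O(N^{-1/2})$. We may thus assume that the relay uses a fixed alphabet $\mathcal X_2$ of size $O(N^{3/2})$.

\subsection*{Two Bounds for Arbitrary Codes}
Let $V_t=(Y_2^{t-1},Y_{3,t+1}^T)$, which determines $X_{2t}$. Let $\tau$ be an independent uniform time in $\{1,\ldots,T\}$. Put $V=(\tau,V_\tau)$, and write $X_1,X_2,Y_2,Y_3$ for the symbols at time $\tau$. The choice of $V_t$ and the following bounds are essentially those of~\cite{EGN}.

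\head{Lemma 1} Every code satisfies
\begin{align}
\tfrac1T I(W;Y_3^T)&\le I(X_1X_2;Y_3)-I(Y_2;V|X_1) \label{eq:b1}\\
\tfrac1T I(W;Y_3^T)&\le I(X_1;Y_2)+I(X_1;Y_3|V) \nonumber\\
&\qquad-I(X_1;Y_2|V). \label{eq:b2}
\end{align}

\head{Proof} Write
\begin{align*}
I(W;Y_3^T)=I(WY_2^T;Y_3^T)-\sum_t I(Y_{2t};Y_3^T|WY_2^{t-1}).
\end{align*}
The first term is at most $\sum_t I(X_{1t}X_{2t};Y_{3t})$. Given $X_{1t}$, the output $Y_{2t}$ is independent of $(W,Y_2^{t-1})$. The $t$-th summand therefore equals $I(Y_{2t};WY_2^{t-1}Y_3^T|X_{1t})$, which is at least $I(Y_{2t};V_t|X_{1t})$. Averaging over $t$ gives \eqref{eq:b1}.

Next, telescoping the terms $I(W;Y_2^tY_{3,t+1}^T)$ gives
\begin{align*}
&I(W;Y_3^T)-I(W;Y_2^T)\\
&\qquad=\sum_t\big[I(W;Y_{3t}|V_t)-I(W;Y_{2t}|V_t)\big].
\end{align*}
By \eqref{eq:ch} we have $I(W;Y_{3t}|V_t)=I(X_{1t};Y_{3t}|V_t)$ and $I(W;Y_2^T)\le T I(X_1;Y_2)$. Also $I(W;Y_{2t}|V_t)\ge I(X_{1t};Y_{2t}|V_t)$. This gives \eqref{eq:b2}. \hfill$\square$

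\subsection*{Soft Covering for All Relay Functions}
Let $\E$ denote expectation for the given code book. Let $\E_0$ denote expectation for the same relay functions when the source input is i.i.d. Soft covering~\cite{HV} compares such expectations for a fixed channel, but here the relay makes the channel depend on the code book. We deal with this by sampling at both receivers, in the manner of Maurey's empirical method~\cite{Pisier}.

\head{Lemma 2} Fix a function $\phi$ with $|\phi|\le1$. For almost every sequence of code books, every admissible sequence of relay functions satisfies
\begin{align*}
\max_{t\le T}\sup_{|\chi|\le1}\Big|(\E-\E_0)\big[\phi(X_{1t})\chi(Y_2^t,Y_{3,t+1}^T)\big]\Big|\to0.
\end{align*}

\head{Proof} Fix $t$, and put $s=T-t$ and $\epsilon=(R-\alpha J)/4$. Split $x_1^T=(x',x'')$ and $y_2^T=(y',y'')$ after position $t$. Write $u=x_{2,t+1}^T$ and $\omega=y_{3,t+1}^T$.

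\textit{1) Truncation.} Let $\mu$ be the distribution of $Y_2$ induced by $P_{X_1}$. For a distribution $q$ on the sink alphabet, let $d(x_2)$ be the average of $D(p(\cdot|x_1,x_2)\|q)$ over $P_{X_1}$. For finite alphabets, the minimax theorem gives a $q$ with $d(x_2)\le\Ii$ for all $x_2$. For the Gaussian channel, take $q=\mathcal N(0,1+S_{13}+S_{23})$, so that
\begin{align*}
d(x_2)=\Ii+\frac{(x_2^2-S_{23})\log e}{2(1+S_{13}+S_{23})}.
\end{align*}
Extend all distributions to strings by products, and define
\begin{align*}
\ell'=\frac{p(y'|x')}{\mu(y')},\quad
\ell''=\frac{p(y''|x'')}{\mu(y'')},\quad
\lambda=\frac{p(\omega|x'',u)}{q(\omega)}.
\end{align*}
Put $A=2^{tJ+\epsilon N}$ and $k=\lceil2^{sJ+\epsilon N}\rceil$. Let $\mathcal G$ be the event that $\ell'\le A$, $\ell''\le k$, and $\lambda\le k$. A bar over a ratio means that it is set to zero above its threshold.

Under $\E_0$, the logarithms of $\ell'$ and $\ell''$ are sums of i.i.d.\ terms with mean $I_{12}\le J$ and finite variance. The $i$-th term of $\log\lambda$ has conditional mean $d(X_{2i})$ and variance $O(1+X_{2i}^2)$ given the past, because the relay is strictly causal. (For finite alphabets the variance is bounded.) By the power constraint, these means sum to at most $sJ+o(N)$ and the variances to $O(N)$. Chebyshev's inequality gives
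\begin{align}
\E_0[1_{\mathcal G}]\to1\quad\text{uniformly in }t. \label{eq:good}
\end{align}

\textit{2) Sampling.} Fix $y'$. The relay functions then define a map $u=g(y'')$, and $\chi$ is a function of $\omega$. For independent $\xi\sim\mu^s$ and $\zeta\sim q^s$, let $h_{g,\chi}(x_1^T)$ be the mean of
\begin{align}
\phi(x_{1t})\,\bar\ell'(x',y')\,\bar\ell''(x'',\xi)\,
\bar\lambda(x'',g(\xi),\zeta)\,\chi(\zeta). \label{eq:h}
\end{align}
For any function $h$, let $\Delta h$ be its average over the $M$ codewords minus its mean under $P_{X_1}^T$. Then
\begin{align}
\big|(\E-\E_0)[\phi\chi1_{\mathcal G}]\big|
\le\int\sup_{g,\chi}|\Delta h_{g,\chi}|\,\mu(dy'). \label{eq:int}
\end{align}

Draw independent copies $\xi_1,\ldots,\xi_k$ and $\zeta_1,\ldots,\zeta_k$. Let $\hat h_{g,\chi}$ be the average of \eqref{eq:h} over the $k^2$ pairs $(\xi_i,\zeta_j)$. Its mean over the samples is $h_{g,\chi}$. By Jensen's inequality, the supremum in \eqref{eq:int} is at most the mean over the samples of $\sup|\Delta\hat h_{g,\chi}|$.

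The function $\hat h_{g,\chi}$ depends only on the $k$ strings $g(\xi_i)$ and the $k$ numbers $\chi(\zeta_j)$. By linearity, we may take these numbers to be $\pm1$. It thus suffices to maximize over $F=(2|\mathcal X_2|^s)^k$ functions, and this family does not depend on the code book.

\textit{3) Maximal inequality.} Suppose $F$ fixed functions are bounded in magnitude by a function $H$. Symmetrization and the sub-Gaussian maximal inequality~\cite{BLM} bound the mean of $\max|\Delta h|$ over the code book by
\begin{align}
\sqrt{8\ln(2F)\,\E_0[H^2]/M}. \label{eq:max}
\end{align}
We may take $H=\bar\ell'(x',y')\,\Sigma\max_u\Sigma_u$, where
\begin{align*}
\Sigma=\frac1k\sum_i\bar\ell''(x'',\xi_i),\quad
\Sigma_u=\frac1k\sum_j\bar\lambda(x'',u,\zeta_j).
\end{align*}
For fixed $x''$, each of these is a sum of independent terms in $[0,1]$ with total mean at most one. Hence $\Sigma$ has second moment at most 2, and $\Pr[\Sigma_u>v]\le e^{e-1-v}$. By the union bound, $\max_u\Sigma_u$ has second moment at most $(s\ln|\mathcal X_2|+4)^2$. It is independent of $\Sigma$.

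Moreover, $\bar\ell'(x',y')^2$ has mean at most $A$ over $x'$, since $\ell'$ has mean one. Finally, $\ln(2F)=O(kN\log N)$. Averaging \eqref{eq:max} over the samples therefore gives
\begin{align*}
O(N^2)\sqrt{Ak/M}=O(N^2\,2^{-\epsilon N})
\end{align*}
for every $y'$. Integrate over $y'$, sum over $t$, and apply the Borel--Cantelli lemma. Almost surely, the right side of \eqref{eq:int} tends to zero uniformly in $t$.

\textit{4) Removing the truncation.} The case $\phi=\chi=1$ and \eqref{eq:good} show that $\E[1_{\mathcal G}]\to1$ as well. We may thus drop $1_{\mathcal G}$ from both expectations. \hfill$\square$

\subsection*{The Limit Is a Quantizer}
Take a sequence of code books for which Lemma~2 holds for a countable family of functions $\phi$ that contains 1 and determines distributions. Letter indicators, or sines and cosines with rational frequencies, will do. We also require that the empirical distribution of the code symbols tend to $P_{X_1}$, both in the first $T$ positions and in the remaining ones. For the Gaussian channel we require the same of the second moments. All of this holds almost surely.

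Let $\Pi$ be the conditional distribution of $(X_1,Y_2)$ given $V$, regarded as a random probability measure. Replacing $V$ by the sufficient statistic $(X_2,\Pi)$ leaves \eqref{eq:b1} and \eqref{eq:b2} unchanged. The laws of $\Pi$ are tight because their mean measures are tight, and $X_2$ has bounded power. Pass to a subsequence that attains the limit superior in \eqref{eq:goal} and on which $(X_1,X_2,Y_2,Y_3,\Pi)$ converges weakly.

Testing against bounded continuous functions shows that two properties persist in the limit. First, $\Pi$ is the conditional distribution of $(X_1,Y_2)$ given $(X_2,\Pi)$. Second, $Y_3$ has the distribution $p(\cdot|X_1,X_2)$ given all other variables.

Let $\bar\phi(y_2)$ be the conditional mean of $\phi(X_1)$ under $P_{X_1}p(y_2|x_1)$. This function is bounded and continuous. With an i.i.d.\ input, $X_{1t}$ affects $(Y_2^t,Y_{3,t+1}^T)$ only through $Y_{2t}$. Hence
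\begin{align*}
\E_0\big[(\phi(X_{1t})-\bar\phi(Y_{2t}))\chi\big]=0
\end{align*}
for every $\chi$ in Lemma~2. Given $\tau=t$, any continuous $\gamma(Y_2,X_2,\Pi)$ with $|\gamma|\le1$ is such a $\chi$. Applying the lemma to $(\phi,\gamma)$ and $(1,\bar\phi\gamma)$, we find that the limit satisfies
\begin{align*}
\E\big[(\phi(X_1)-\bar\phi(Y_2))\gamma(Y_2,X_2,\Pi)\big]=0.
\end{align*}
Thus $X_1-Y_2-(X_2,\Pi)$ is a Markov chain. Similarly, under $\E_0$ the output $Y_{2t}$ has distribution $\mu$ and is independent of $X_{2t}$, and Lemma~2 carries this over to the limit. The limit distribution therefore factors as
\begin{align}
P_{X_1}P_{X_2}P_{Y_2|X_1}P_{Y_3|X_1X_2}P_{\Pi|X_2Y_2}. \label{eq:fac}
\end{align}
Under \eqref{eq:fac} we have $I(X_1;Y_2X_2\Pi)=I(X_1;Y_2)$. The right sides of \eqref{eq:b1} and \eqref{eq:b2}, evaluated at the limit, are thus $I(X_1X_2;Y_3)-r$ and $i$, where
\begin{align*}
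r=I(\Pi;Y_2|X_1X_2),\qquad i=I(X_1;\Pi Y_3|X_2).
\end{align*}

\head{Finite Alphabets} Every entropy in Lemma~1 is either a continuous function of the distribution of $(X_1,X_2,Y_2,Y_3)$ or the mean of a bounded continuous function of $(X_2,\Pi)$. Both bounds converge, and \eqref{eq:cf} with $\hat Y_2=\Pi$ gives \eqref{eq:goal}.

\head{Gaussian Channel} We check that each term is semicontinuous in the required direction. Recall that divergence is lower semicontinuous under weak convergence.
\begin{itemize}
\item We have $\E X_1^2\to1$, so $\limsup I(X_1;Y_2)\le I_{12}$. The product $X_1X_2$ is uniformly integrable, so $\E[X_1X_2]\to0$ and $\limsup I(X_1X_2;Y_3)\le\Ii$.
\item The term $I(Y_2;V|X_1)=I(Z_2;X_1X_2\Pi)$ is lower semicontinuous. So is $I(X_1;Y_2|V)$, which is the mean of the mutual information under $\Pi$.
\item Let $Y'=Y_3-X_2$. Then
\begin{align*}
I(X_1;Y_3|V)={}&\tfrac12S_{13}\E[X_1^2]\log e\\
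&-\E\,D(P_{Y'|\Pi}\|\mathcal N(0,1))
\end{align*}
is upper semicontinuous along our sequence.
\end{itemize}
The left side of \eqref{eq:goal} is therefore at most $\min[\Ii-r,\,i]$. In particular, $r$ is finite.

We relate $i$ to $r$ by the entropy power argument of~\cite{Oohama}. Put $G=(X_2,\Pi,Y')$ and $c=1/(1+S_{12}+S_{13})$. Under \eqref{eq:fac},
\begin{align*}
X_1=c\big(\sqrt{S_{12}}Y_2+\sqrt{S_{13}}Y'\big)+\Xi
\end{align*}
where $\Xi\sim\mathcal N(0,c)$ is independent of $(Y_2,G)$. With $h_0=\frac12\log(2\pi e)$, the differential entropies satisfy
\begin{align*}
h(X_1|G)&=h_0-i\\
h(Y_2|G)&=h(Y_2|X_1G)+I(X_1;Y_2|G)\\
&=h_0-r-\tfrac12\log c-i.
\end{align*}
The conditional entropy power inequality gives $2^{-2i}\ge cS_{12}2^{-2r-2i}+c$, that is,
\begin{align*}
i\le C\big(S_{13}+S_{12}(1-2^{-2r})\big).
\end{align*}
This bound increases with $r$, while $\Ii-r$ decreases. They meet at the value \eqref{eq:cfg}, which proves \eqref{eq:goal}.

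\subsection*{Completing the Proof of Theorem 1}
For the remaining channel uses we have
\begin{align*}
I(W;Y_{3,T+1}^N|Y_3^T)&\le\sum_{t>T}I(X_{1t}X_{2t};Y_{3t})\\
&\le(N-T)\Ic+o(N).
\end{align*}
The last step uses concavity and the convergence of the empirical distribution of the code symbols. For the Gaussian channel it uses their second moments and the Cauchy--Schwarz inequality. With \eqref{eq:goal} and \eqref{eq:bal} we get $I(W;Y_3^N)\le N\Phi(J)+o(N)$. Fano's inequality gives $\liminf P_e\ge1-\Phi(J)/R>0$. \hfill$\square$

%=============================================================
\section{Multiple Relays}\label{sec:multi}
Consider any discrete memoryless network with source $0$, relays $1,\ldots,K$, and sink $K+1$. Short messages achieve the DF rate~\cite{KGG,XK}
\begin{align*}
R_{DF}=\max\min_{1\le k\le K+1}I(X_0\cdots X_{k-1};Y_k|X_k\cdots X_K)
\end{align*}
where the maximum is over joint input distributions. We now let the distribution of the source's code symbols vary arbitrarily with time and with $N$. The symbols remain independent. Let $R_L^*$ be the supremum of the resulting achievable rates.

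\head{Theorem 2} Every such network has $R_L^*\ge R_{DF}/(K+1)$. For all positive integers $K$ and $L$ there is a deterministic network with
\begin{align*}
R_{DF}\ge L\quad\text{and}\quad R_L^*\le\frac{L}{K+1}+6.
\end{align*}

\head{Achievability} Use $K+1$ equal phases. In phase $k$, relays $k,\ldots,K$ send the constants that maximize the $k$-th conditional mutual information. Nodes $0,\ldots,k-1$ know the message and send codewords drawn jointly from the corresponding conditional distribution. Node $k$ can then decode at any rate below $R_{DF}/(K+1)$.

\head{Network} The source sends $K+1$ words $A_0,\ldots,A_K$ of $L$ bits each, and every relay sends one such word. Node 1 receives $A_0$. For $k\ge1$, node $k+1$ receives $A_k$ if $X_k=A_k$, and an erasure otherwise. A relay is thus heard only when it is coherent with the source. Independent uniform words with $X_k=A_k$ give $R_{DF}\ge L$.

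\head{Analysis} Let $R\ge L/(K+1)+6$ and $\rho=N(R-2)$. Let $p_{kt}$ be the distribution from which $A_{kt}$ is drawn, and define
\begin{align*}
\sigma_k(t)=\sum_{i\le t:\ Y_{k+1,i}\text{ not erased}}\log\frac1{p_{ki}(A_{ki})}.
\end{align*}
This is a function of $Y_{k+1}^t$, and the sum of $2^{-\sigma_k(t)}$ over all strings is at most $2^t$. Hence at most $2^{t+\rho}$ strings have $\sigma_k(t)\le\rho$. Let $\tau_{k+1}$ be the first time at which $\sigma_k$ exceeds $\rho$, or $\infty$ if there is none. Put $\tau_0=0$.

We claim that, almost surely and uniformly over the relay functions, all but a vanishing fraction of the codewords satisfy
\begin{align}
\sigma_k(\min[\tau_k,N])&\le3N \label{eq:m1}\\
\sum_{t\in\mathcal I}\log\frac1{p_{kt}(A_{kt})}&\le|\mathcal I|L+N \label{eq:m2}
\end{align}
for all $0\le k\le K$ and all intervals $\mathcal I$.

The mean of $1/p_{kt}(A_{kt})$ is at most $2^L$. By Markov's inequality, a random codeword violates \eqref{eq:m2} with probability at most $(K+1)N^22^{-N}$, which suffices.

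The bound \eqref{eq:m1} is trivial for $k=0$. For $k\ge1$, the inputs of relay $k$ up to time $\tau_k$ are given by a table indexed by the strings $y_k^t$ with $t<N$ and $\sigma_{k-1}(t)\le\rho$. This table has at most $2^{N+\rho}=2^{N(R-1)}$ entries of $L$ bits.

Fix a table and an erasure pattern for the outputs of relay $k$, and run that relay on a random codeword. Its input at time $t$, and whether $t\le\tau_k$, depend only on earlier code symbols. Each step thus multiplies $2^{\sigma_k}$ by a factor whose conditional mean is at most 2. So \eqref{eq:m1} fails with probability at most $2^{-2N}$.

Call a codeword \textit{bad} for a table if \eqref{eq:m1} fails for some erasure pattern. This covers every behavior of the other relays, and has probability at most $2^{-N}$. By Hoeffding's inequality, the bad fraction of the code book exceeds $2^{-N}+1/N$ with probability at most $\exp(-2M/N^2)$. There are at most $2^{L2^{N(R-1)}}$ tables, so the union bound and the Borel--Cantelli lemma prove the claim.

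Now take a codeword that satisfies \eqref{eq:m1} and \eqref{eq:m2}. If $\tau_{k+1}\le N$, then $\tau_k<\tau_{k+1}$ because $\rho>3N$, and
\begin{align*}
\rho<\sigma_k(\tau_{k+1})\le4N+(\tau_{k+1}-\tau_k)L.
\end{align*}
Thus $\tau_{k+1}-\tau_k>N/(K+1)$. Applying this for $k=K,\ldots,0$ shows that $\tau_{K+1}\le N$ is impossible. All such codewords therefore produce one of at most $2^{N(R-1)}$ strings at the sink, and $P_e\to1$. \hfill$\square$

%=============================================================
\section{Discussion}

\subsection*{When Long Messages Give a MIMO Gain}
For every channel of Section~\ref{sec:terms}, we have $R_L>\Ii$ if and only if
\begin{align}
I_{12}(\Ic-\Ii)>\Ii(\Ic-R_{CF}). \label{eq:gain}
\end{align}
For $I_{12}\ge\Ii$ this rearranges \eqref{eq:exact}. For $I_{12}<\Ii$, the condition fails and $R_L\le\Phi(\Ii)\le\Ii$. DF has no MIMO gain in the latter case either, since $I(X_1;Y_2|X_2)\le I_{12}$.

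\subsection*{Advantage of Short Messages: Gaussian Channels}
Let $S_{13},S_{23}>0$ and $S_{12}\ge S_{13}+S_{23}$, so that \eqref{eq:exact} applies. DF with input correlation $\beta$ achieves~\cite{CEG}
\begin{align*}
\min\big[C((1-\beta^2)S_{12}),\,C(S_{13}+S_{23}+2\beta\sqrt{S_{13}S_{23}})\big].
\end{align*}
Here $\alpha=\alpha(I_{12})<1$. For $\beta^2=1-\alpha$, strict concavity shows that the two terms exceed $\alpha I_{12}$ and $\alpha\Ii+(1-\alpha)\Ic$, respectively. Hence $R_{DF}>R_L$.

As $S_{12}\to\infty$, both rates tend to $\Ic$, but at very different speeds. The gap is $O(1/S_{12})$ for DF and $\Theta(1/\log S_{12})$ for the best long-message scheme. For $S_{13}=S_{23}=1$ and $S_{12}=100$ we obtain $R_{CF}\approx0.785$, $R_L\approx1.043$, and $R_{DF}\approx1.155$, while $\Ic\approx1.161$.

\subsection*{Limits of the Method}
The bounds \eqref{eq:main} need not meet when $I_{12}<\Ii$. The reason is that Lemma~2 needs about $2^{s\Ii}$ samples of the sink's output, and these may outnumber the codewords before the relay can decode. We leave the exact rate in this range open, as well as the cases of correlated noises and of a long-term relay power constraint.

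Both converses rely on the independence of the codewords. They do not apply to the proposal in~\cite{KH} to hash a long message to short ones, where many messages share the same codeword in a block.

%=============================================================
\section{Conclusion}
For the single-relay channels considered here with $I_{12}\ge\Ii$, the best use of a long-message code is QF followed by coherent DF. No processing that is tailored to the code book improves on the rate \eqref{eq:exact}. With $K$ relays, long messages can cost a factor of $K+1$ with respect to DF. These losses can be avoided only by changing the encoder at the source.

\end{document}
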